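# Identifying Racial Disparities When Names Affect the Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Records that omit race are often audited using race probabilities computed from names and addresses. McCartan et al. (2025) showed that these probabilities identify racial disparities if surname has no bearing on the outcome once race and location are fixed. That assumption excludes name-based discrimination. We determine exactly which hierarchical outcome models can replace it. Given enough distinct names and locations, such a model is identified for almost all race probabilities, with two exceptions. Either one of its terms involves every proxy for race, or two of its race-specific terms between them contain every term of the race model. In those cases identification fails for all race probabilities. In particular, each surname may have its own effect of any size, and no new data are needed. The positive result extends to logit, probit and softmax models, which are globally identified at almost every parameter value. For surname and location alone, we also give explicit conditions on the Census tables.

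**Keywords** BISG • name-based discrimination • exclusion restriction • hierarchical model • generic identification

## 1 Introduction

Lenders, employers and tax agencies often need to compare outcomes across racial groups without knowing anyone's race. The usual substitute is Bayesian Improved Surname Geocoding (BISG), which turns a surname and an address into race probabilities (Elliott et al., 2008). Without further assumptions, these probabilities only bound a disparity (Kallus et al., 2022), and using them as weights is generally biased (Chen et al., 2019).

McCartan et al. (2025) obtained point identification by treating surname as an instrument for race. Their theorem underlies the BIRDiE method, on which newer race predictors also rely (Chasalow et al., 2026). It requires people of the same race and location to have the same outcome distribution whatever their surnames. Yet decision makers do respond to names (Bertrand and Mullainathan, 2004), so the assumption is doubtful in many of the settings that call for an audit.

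Existing relaxations mostly keep some variable excluded from the outcome. McCartan et al. allow an effect of a known summary of the surname, but exclude the rest of the name. Work on invalid instruments and proxies assumes that some unknown subset is valid (Kang et al., 2016; Sun et al., 2023; Yu et al., 2025). Kurbucz (2026) identifies a latent group effect from the variation in a calibrated score that remains given the covariates. None remains if the covariates include both surname and location. Saha et al. (2026) do let proxies enter the outcome model, and their general result assumes that the resulting mixture representation is unique. We ask when such uniqueness holds.

Section 2 reviews the existing theorem. Section 3 answers the question for every hierarchical model, that is, every model specified by listing the interactions it allows.

- We give a necessary and sufficient condition for identification at almost all race probabilities, which can be read from the list of interactions (Section 3.1). It can hold when every proxy affects the outcome.
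- The same condition suffices for global identification, almost everywhere, under nonlinear links such as the softmax used in BIRDiE (Section 3.2).
- For standard BISG inputs, we replace "almost all" by explicit conditions on the tables (Section 3.3).
- We give an unbiased estimator and bound its bias when the model is wrong (Section 3.4).

The idea that an interaction can serve as an instrument when its main effects cannot is not new; see Small (2012), Sun et al. (2023) and Yu et al. (2025). To our knowledge, the classification and its extension to nonlinear links are new. Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Bias of the Existing Methodology

### 2.1 Setup and the Race Model

Each individual has an outcome $Y$ in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, and an unobserved race $R\in\{0,\dots,K-1\}$ with $K\ge2$. We observe proxies $Z=(Z_1,\dots,Z_m)$ in a finite grid $\mathcal Z=\prod_j\mathcal Z_j$. Typical proxies are surname $S$, location $G$ and first name $F$. Everything is conditional on any other covariates, which we suppress. Write $[m]=\{1,\dots,m\}$ and $z_E=(z_j)_{j\in E}$.

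A *hierarchical family* $\mathcal E$ is a nonempty collection of subsets of $[m]$, called terms, that is closed under taking subsets. It defines the linear space

$$\mathcal V(\mathcal E)=\Big\{z\mapsto\sum_{E\in\mathcal E}f_E(z_E):\ f_E\text{ arbitrary}\Big\}.$$

**Assumption RM** (Race model). *Every $z$ has positive probability, and the probabilities $p_r(z)=\mathbb P(R=r\mid Z=z)$ are known and positive. The log odds $\alpha_r=\log(p_r/p_0)$ lie in $\mathcal V(\mathcal A)$, for a hierarchical family $\mathcal A$ that contains all singletons.*

If $\mathcal A$ contains every subset of $[m]$, the log odds are unrestricted, as in the theorem of McCartan et al. If it contains only the singletons and the empty set, we call it the *main-effects* race model. BISG has this form. So do its extensions with first names (Voicu, 2018) and with raking (Greengard and Gelman, 2023).

A quantity is *identified* if it is determined by $p$ and the law of $(Y,Z)$. "Almost every $\alpha$" refers to Lebesgue measure on $\mathcal V(\mathcal A)^{K-1}$.

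### 2.2 Bias from Direct Effects of Names

The existing result takes $Z=(S,G)$.

**Assumption CI-YS** (Exclusion of surname). $Y\perp\!\!\!\perp S\mid R,G$.

**Theorem 2.1** (Theorem 3.1 of McCartan et al., 2025). *Fix $g$ and $y$. Let $\mathbf P$ have entries $p_r(s,g)$, with one row per surname, and let $\mathbf b$ have entries $\mathbb P(Y=y\mid S=s,G=g)$. Under CI-YS, with the law of $(R,S,G)$ known, $\mathbb P(Y=y\mid R,G=g)$ is identified exactly when $\mathbf P$ and $(\mathbf P\ \ \mathbf b)$ both have rank $K$.*

To see what happens when CI-YS fails, let $K=2$ and suppose that

$$\mathbb P(Y=y\mid R=r,S=s,G=g)=\theta_{rg}+\eta_s. \tag{1}$$

Put $c_g=\operatorname{Cov}(\eta_S,p_1\mid G=g)$. The true disparity in location $g$, and the population least-squares slope of $\mathbf 1\{Y=y\}$ on $p_1$ that is meant to recover it, are respectively

$$\theta_{1g}-\theta_{0g}+\frac{c_g}{\operatorname{Var}(R\mid G=g)}\qquad\text{and}\qquad\theta_{1g}-\theta_{0g}+\frac{c_g}{\operatorname{Var}(p_1\mid G=g)}.$$

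The contribution of names is thus inflated by the reciprocal of the share of variance in race that surnames explain.

## 3 The Proposed Methodology

### 3.1 New Identification Strategy

We allow two kinds of direct effect. A hierarchical family $\mathcal H$ lists effects that may differ by race. Another, $\mathcal C$, lists effects common to all races, such as the response of a reviewer who sees a name but not its owner's race. Define

$$\mathcal M=\big\{(r,z)\mapsto\theta_r(z)+\eta(z):\ \theta_r\in\mathcal V(\mathcal H),\ \eta\in\mathcal V(\mathcal C)\big\}.$$

Every hierarchical model in $(R,Z)$ that includes race has this form.

**Assumption OM** (Outcome model). *For each $y$, the function $\mu_y(r,z)=\mathbb P(Y=y\mid R=r,Z=z)$ lies in $\mathcal M$.*

Averaging over race gives

$$\mathbb P(Y=y\mid Z=z)=(T_p\mu_y)(z),\qquad (T_p\delta)(z):=\sum_r p_r(z)\delta(r,z). \tag{2}$$

Hence $\mu_y$ is identified if $T_p$ is injective on $\mathcal M$. Assumption CI-YS is the case $\mathcal H=\{\emptyset,\{G\}\}$, $\mathcal C=\{\emptyset\}$. There $T_p$ is block diagonal, and its blocks are the matrices $\mathbf P$ of Theorem 2.1.

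In larger models $T_p$ can be singular however far the equations outnumber the unknowns. The following condition rules out the only two obstructions.

**Condition NS** (No saturation or splitting).

1. *$[m]\notin\mathcal C$.*
2. *There are no $E,E'\in\mathcal H$, equal or distinct, such that each term of $\mathcal A$ is contained in $E$ or in $E'$.*

Part 2 has a graphical form. Join proxies $i$ and $j$ when $\{i,j\}\in\mathcal A$. Whenever two race-specific terms $E,E'$ cover $[m]$, some edge must join $E\setminus E'$ to $E'\setminus E$. In the main-effects race model there are no edges, so no two race-specific terms may cover $[m]$.

We also need enough levels of each proxy. If no two terms of $\mathcal H$ cover $[m]$, set

$$n_0=K+m-1.$$

Otherwise let $h$ be the number of maximal terms of $\mathcal H$, and set $n_0=n^2$, where $n$ is the least prime with $n\ge K+m-1$ and $n>(h-1)^2$.

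**Theorem 3.1** (Classification of Identified Models). *Let Assumptions RM and OM hold.*

*(a) Suppose NS holds and each proxy has at least $n_0$ levels. Then $T_p$ is injective for all $\alpha$ outside a closed set of measure zero. For those $\alpha$, both $\mathbb P(Y\mid R,Z)$ and $\mathbb P(Y\mid R)$ are identified, whatever the direct effects may be.*

*(b) Suppose NS fails. Then for every $\alpha$, every number of levels, and every $r$ and $y$, the probability $\mathbb P(Y=y\mid R=r)$ is unidentified at each distribution whose outcome probabilities are all positive.*

Table 1 gives examples. Its second row uses the same data as Theorem 2.1, but gives each surname an unrestricted additive effect. In the sixth row, all three proxies have race-specific effects and every pair interacts. Dependence between proxies given race can restore identification, as the fifth and last rows show.

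| Proxies | Outcome model | Race model | Identified? | $n_0$ for $K=6$ |
|---|---|---|---|---|
| $S,G$ | $RG$ (CI-YS) | any | yes | 7 |
| $S,G$ | $RG+S$ | any | yes | 7 |
| $S,G$ | $R+SG$ | any | no | |
| $S,G$ | $RG+RS$ | main effects | no | |
| $S,G$ | $RG+RS$ | unrestricted | yes | 49 |
| $F,S,G$ | $RF+RS+RG+FS+FG+SG$ | any | yes | 8 |
| $F,S,G$ | $RFG+RSG+FS$ | main effects | no | |
| $F,S,G$ | $RFG+RSG+FS$ | includes $FS$ | yes | 121 |

*Table 1. Consequences of Theorem 3.1. A string such as $RG$ denotes an arbitrary function of those variables. "Yes" holds for almost every $\alpha$, and "no" for every $\alpha$.*

With one proxy, $n_0=K$, the number of surnames that Theorem 2.1 needs. Particular models can do with fewer than $n_0$ levels, but the threshold $K+m-1$ cannot be lowered in general.

**Proposition 3.2** (Sharpness of the Number of Levels). *Let $K>(m-1)(m-2)/2$, which always holds when $m\le3$. Give each proxy $K+m-2$ levels. Then some model satisfying NS, with $n_0=K+m-1$, has $T_p$ non-injective for every $p$. In that model $\mathbb P(Y\mid R,Z)$ is unidentified wherever it is positive.*

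### 3.2 Nonlinear Links

Assumption OM restricts interactions on the probability scale, whereas applied models usually restrict them on another scale. Let $q=|\mathcal Y|-1$, and describe a distribution on $\mathcal Y$ by its first $q$ probabilities. An *admissible link* is a real-analytic injection $L$ from $\mathbb R^q$ into these distributions whose Jacobian is everywhere nonsingular. The logistic, normal distribution and softmax functions are examples.

**Assumption OM-L** (Outcome model with a link). *For a known admissible link $L$ and some $\nu\in\mathcal M^q$, the distribution of $Y$ given $R=r$ and $Z=z$ is $L(\nu(r,z))$.*

The identifying equations are now nonlinear, so a rank argument gives only local uniqueness. One more level per proxy excludes distant solutions as well.

**Theorem 3.3** (Global Identification under a Link). *Let RM, OM-L and NS hold, and let each proxy have at least $n_0+1$ levels. For almost every $(\alpha,\nu)$, no other $\nu'\in\mathcal M^q$ gives the same distribution of $Y$ given $Z$. Hence $\mathbb P(Y\mid R,Z)$ and $\mathbb P(Y\mid R)$ are identified.*

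This supports adding surname effects to a softmax BIRDiE model. If NS fails, any identification must come from the curvature of $L$. Indeed, at a $\nu$ that does not depend on race, the derivative of the equations vanishes on the kernel of $T_p$.

### 3.3 Explicit Conditions for BISG

BISG probabilities have the form $p_r(s,g)\propto a_{sr}b_{gr}$, for a surname table $\mathbf A$ and a location table $\mathbf B$. Call $\mathbf A$ *connected* if its rows cannot be split into two nonempty sets whose spans meet only at zero. For a positive table, it suffices that some $K+1$ rows have every $K$ of them linearly independent.

**Theorem 3.4** (Identification with Surname Effects). *Let RM hold with positive tables $\mathbf A$ and $\mathbf B$, and let $\mathcal M$ be the model (1).*

*(a) If both tables have rank $K$, then $T_p$ is injective if and only if $\mathbf A$ is connected.*

*(b) If the $K(K+1)/2$ vectors $(a_{sr}a_{sr'})_s$, $r\le r'$, are linearly independent, then $T_p$ is injective if and only if $\mathbf B$ has rank at least two.*

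The condition in (a), and the eigenvector argument behind it, also appear in blind sensor calibration (Li et al., 2017).

Under (b), two locations with different racial compositions suffice for any $K$. One can therefore apply the theorem within each tract, taking blocks as locations. Surname effects may then vary freely from tract to tract.

### 3.4 Estimation and Violations of the Assumptions

Suppose the law of $(R,Z)$ is known and $T_p$ is injective. Let the vector $\phi(r,z)$ list a basis of $\mathcal M$, and put

$$\psi=T_p\phi,\qquad \Sigma=\mathbb E[\psi(Z)\psi(Z)^\top],\qquad \bar\phi_r=\mathbb E[\phi(R,Z)\mid R=r].$$

The matrix $\Sigma$ is then invertible. Given $N$ independent observations, define

$$\hat\mu(y\mid r)=\frac1N\sum_{i=1}^N\bar\phi_r^\top\Sigma^{-1}\psi(Z_i)\,\mathbf 1\{Y_i=y\},\qquad V_r=\bar\phi_r^\top\Sigma^{-1}\bar\phi_r.$$

**Proposition 3.5** (Bias and Variance). *Let $\Delta_y$ be the distance from $\mu_y$ to $\mathcal M$ in $L^2(R,Z)$. Whether or not OM holds, $\operatorname{Var}\hat\mu(y\mid r)\le V_r/N$ and*

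$$\big|\mathbb E\hat\mu(y\mid r)-\mathbb P(Y=y\mid R=r)\big|\le\Delta_y\sqrt{V_r-1/\mathbb P(R=r)}.$$

Under OM the estimator is thus unbiased for every $N$, even if most combinations of name and location never occur in the sample.

## 4 A Numerical Illustration

Take two races, three surnames and two locations, with all six cells equally likely. Let the odds of $R=1$ be the product of a surname factor $1/3$, $1$ or $3$ and a location factor $1/3$ or $3$. Then

$$p_1(\cdot,1)=(0.10,\,0.25,\,0.50),\qquad p_1(\cdot,2)=(0.50,\,0.75,\,0.90).$$

Suppose a loan is approved with probability $0.8-0.1s-0.1r$, for $s=1,2,3$. The true difference in approval between races 1 and 0 is $-15.3$ percentage points. With unlimited data, weighting by race probabilities gives $-8.3$. The post-stratified least-squares estimator of McCartan et al. gives $-49.8$.

Under (1), differencing across locations removes $\eta_s$. Writing $\tau_g=\theta_{1g}-\theta_{0g}$, the difference in approval rates for surname $s$ is

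$$(\theta_{02}-\theta_{01})+\tau_2\,p_1(s,2)-\tau_1\,p_1(s,1).$$

The matrix with rows $(1,p_1(s,1),p_1(s,2))$ has determinant $-0.04$. These three equations therefore determine $\tau_1=\tau_2=-0.1$, and with them the true disparity.

## 5 Discussion

Identifying racial disparities does not require a proxy that is excluded from the outcome. Among hierarchical models on the probability scale, with enough levels and almost any race probabilities, Condition NS is exactly what is required.

### 5.1 Recommendations for Practitioners

- **Check NS first.** If it fails, a larger sample will not help.
- **Include surname effects when names are visible to decision makers.** Theorem 3.4 can be checked from the Census tables alone.
- **Compute $V_r$ before looking at outcomes.** Identification does not guarantee precision. A model identified only through slight dependence between proxies may be estimated poorly.

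### 5.2 Future Research

Like Theorem 2.1, these results assume correct race probabilities. We have not evaluated them on real data. The exceptional set in Theorem 3.3 involves the outcome parameters, whereas that in Theorem 3.1 does not, and we do not know whether this difference is necessary. We also make no claim that the threshold $n_0=n^2$ is optimal.

## A Proofs of Propositions

Let $\mathcal P$ be the family of proper subsets of $[m]$. Condition NS implies $\mathcal H\cup\mathcal C\subseteq\mathcal P$. A *subgrid* is a product of sets of exactly $n_0$ levels of each proxy. We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

### A.1 A Lemma on Level Sets

We prove generic injectivity by exhibiting one injective instance, a standard device (see Allman et al., 2009). Our instance uses complex race weights that sum to zero on certain sets of cells. The common effects drop out on those sets, and the lemma shows that the sets are large enough to determine the race-specific effects.

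Assume NS. In *Case 1*, no two terms of $\mathcal H$ cover $[m]$, and we put $n=K+m-1$ and $D=\{0\}\subset\mathbb Z_n$. Otherwise we are in *Case 2*, where $n$ is the prime of Section 3.1 and $D=\mathbb Z_n$. Give each proxy the $n_0$ levels $z_j=(t_j,v_j)\in\mathbb Z_n\times D$. Let $\omega$ be a primitive $n$th root of unity, and define, modulo $n$,

$$Q(v)=\sum_{i<j,\ \{i,j\}\in\mathcal A}v_iv_j,\qquad u(z)=\sum_jt_j+Q(v).$$

Functions in this subsection are complex-valued.

**Lemma A.1.** *(a) If $f\in\mathcal V(\mathcal P)$ vanishes on $\{u=c\}$ for each $c=0,\dots,m-1$, then $f=0$.*

*(b) If $f\in\mathcal V(\mathcal H)$ vanishes on $\{u=c\}$ for a single $c$, then $f=0$.*

*Proof.* Expand $f(t,v)=\sum_{\xi\in\mathbb Z_n^m}f_\xi(v)\,\omega^{\xi\cdot t}$. A function of $z_E$ contributes to $f_\xi$ only if $\xi$ vanishes outside $E$, and its contribution is a function of $v_E$.

Suppose $f$ vanishes on $\{u=c\}$. Multiply $f$ by $\omega^{-\xi\cdot t}$ and by $n\mathbf 1\{u=c\}=\sum_k\omega^{k(c-u)}$, and average over $t$. With $\mathbf e=(1,\dots,1)$, this gives

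$$\sum_{k\in\mathbb Z_n}\omega^{k(c-Q(v))}f_{\xi+k\mathbf e}(v)=0\qquad\text{for all }\xi,v. \tag{3}$$

Fix $\xi$. It suffices to show that every summand vanishes.

(a) The coefficient $f_{\xi+k\mathbf e}$ is zero unless $k\in\{-\xi_1,\dots,-\xi_m\}$. For fixed $v$, the equations (3) with $c=0,\dots,m-1$ therefore form a Vandermonde system in at most $m$ unknowns $\omega^{-kQ(v)}f_{\xi+k\mathbf e}(v)$. Its nodes $\omega^k$ are distinct, so the unknowns vanish. This is the argument for the BCH bound in coding theory (Bose and Ray-Chaudhuri, 1960).

(b) Let $E_1,\dots,E_h$ be the maximal terms of $\mathcal H$. Each is a proper subset, so for each $\ell$ at most one $k$ makes $\xi+k\mathbf e$ vanish outside $E_\ell$. Call it $k_\ell$, and discard any $\ell$ for which none exists. Then

$$f_{\xi+k\mathbf e}=\sum_{\ell:\,k_\ell=k}f^{(\ell)},$$

where $f^{(\ell)}$ is a function of $v_{E_\ell}$.

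If $k_\ell\ne k_{\ell'}$, no index lies outside both terms, so $E_\ell\cup E_{\ell'}=[m]$. In Case 1 this is impossible. Then (3) has at most one nonzero summand, and we are done.

In Case 2, use the inner product of the uniform distribution on $\mathbb Z_n^m$. We may take the $f^{(\ell)}$ that share a value of $k_\ell$ to be orthogonal. To do so, expand their sum in characters and assign each character to one of these $\ell$ whose $E_\ell$ contains its support. Put $w_\ell=\omega^{k_\ell(c-Q)}f^{(\ell)}$. Then $\sum_\ell w_\ell=0$ by (3), and $w_\ell\perp w_{\ell'}$ for distinct $\ell,\ell'$ with $k_\ell=k_{\ell'}$.

Now let $\kappa=k_\ell-k_{\ell'}\ne0$. By NS, some $A\in\mathcal A$ lies in neither $E_\ell$ nor $E_{\ell'}$. Choose $i\in A\setminus E_{\ell'}$ and $j\in A\setminus E_\ell$. The two terms cover $[m]$, so $i\ne j$, and $\{i,j\}\in\mathcal A$.

Fix all coordinates except $v_i$ and $v_j$. Then $f^{(\ell)}$ depends only on $v_i$ and $f^{(\ell')}$ only on $v_j$. Also $Q$ equals $v_iv_j$ plus a function of $v_i$ plus a function of $v_j$. Since $n$ is prime, the matrix $(\omega^{\kappa v_iv_j})$ is $\sqrt n$ times a unitary matrix. So the average of $w_\ell\overline{w_{\ell'}}$ over $(v_i,v_j)$ has modulus at most $n^{-1/2}$ times the product of the two conditional norms. Cauchy–Schwarz over the other coordinates gives

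$$|\langle w_\ell,w_{\ell'}\rangle|\le n^{-1/2}\|w_\ell\|\,\|w_{\ell'}\|.$$

Therefore

$$0=\Big\|\sum_\ell w_\ell\Big\|^2\ge\Big(1-\frac{h-1}{\sqrt n}\Big)\sum_\ell\|w_\ell\|^2.$$

As $n>(h-1)^2$, every $w_\ell$ is zero. ∎

### A.2 Proof of Theorem 3.1

(a) First let each proxy have exactly $n_0$ levels. For weights $a_r(z)=\prod_{A\in\mathcal A}a_{A,r}(z_A)$, define $T_a$ as in (2) with $a$ in place of $p$.

*Step 1: a complex instance.* In the notation of Section A.1, let

$$\Pi(x)=\prod_{c=m}^{m+K-2}(x-\omega^c)=\sum_{r=0}^{K-1}\pi_rx^r.$$

Because $n\ge K+m-1$, the roots are distinct, and $\Pi(\omega^c)\ne0$ for $c=0,\dots,m-1$.

Every $\pi_r$ is nonzero. Otherwise, the equations $\sum_r\pi_r\omega^{rc}=0$ at $K-1$ consecutive values of $c$ would form a Vandermonde system in at most $K-1$ unknowns $\pi_r\omega^{rm}$. Its nodes $\omega^r$ are distinct, which would force $\Pi=0$.

Set $a_r(z)=\pi_r\omega^{ru(z)}$. This factors over the singletons and pairs in $\mathcal A$. Let $\delta(r,z)=\theta_r(z)+\eta(z)$ be a complex element of $\mathcal M$ with $T_a\delta=0$, so that

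$$\sum_r\pi_r\omega^{ru(z)}\theta_r(z)+\Pi(\omega^{u(z)})\,\eta(z)=0. \tag{4}$$

For $c=m,\dots,m+K-2$, equation (4) shows that $\sum_r\pi_r\omega^{rc}\theta_r\in\mathcal V(\mathcal H)$ vanishes on $\{u=c\}$. By Lemma A.1(b), it vanishes everywhere.

Thus, for each $z$, the polynomial $\sum_r\pi_r\theta_r(z)x^r$ has every root of $\Pi$, and is a scalar multiple of $\Pi$. Since no $\pi_r$ is zero, $\theta_r=\theta_0$ for all $r$. Equation (4) becomes $\Pi(\omega^u)(\theta_0+\eta)=0$. Lemma A.1(a) now gives $\theta_0+\eta=0$, that is, $\delta=0$.

*Step 2: positive weights.* In a real basis of $\mathcal M$, the maximal minors of $T_a$ are polynomials in the numbers $a_{A,r}(z_A)$. By Step 1, one of them is a nonzero polynomial. So $T_a$ is injective for almost every real choice of the numbers $\log a_{A,r}(z_A)$.

These logarithms map linearly onto $\alpha=(\log(a_r/a_0))_{r\ge1}\in\mathcal V(\mathcal A)^{K-1}$. Moreover, $T_p$ differs from $T_a$ only by a positive scaling of rows. Hence $T_p$ is injective for almost every $\alpha$.

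*Step 3: more levels.* Restriction to a subgrid maps $\mathcal M$ and $\mathcal V(\mathcal A)$ linearly onto the corresponding spaces on the subgrid. There are finitely many subgrids, so for almost every $\alpha$ Step 2 applies to all of them. An element of $\ker T_p$ then vanishes on every subgrid, and hence everywhere. The set where injectivity fails is closed by continuity of the minors.

Equation (2) now determines $\mu_y$, and

$$\mathbb P(Y=y\mid R=r)=\frac{\mathbb E[p_r(Z)\mu_y(r,Z)]}{\mathbb E[p_r(Z)]}.$$

(b) Fix $r$. We construct $\delta\in\mathcal M$ with $T_p\delta=0$ and $\delta(r,\cdot)>0$.

If $[m]\in\mathcal C$, take $\delta(r',z)=\mathbf 1\{r'=r\}-p_r(z)$.

Otherwise, let $E,E'$ violate part 2 of NS, and choose $r'\ne r$. Since $\log(p_r/p_{r'})\in\mathcal V(\mathcal A)$, it can be written as $f(z_E)+f'(z_{E'})$. Take $\delta(r,\cdot)=e^{-f}$ and $\delta(r',\cdot)=-e^{f'}$, with zero for the other races. Then $T_p\delta=p_re^{-f}-p_{r'}e^{f'}=0$.

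In either case, add $\varepsilon\delta$ to $\mu_y$ and subtract it from some other $\mu_{y'}$, keeping the law of $(R,Z)$ fixed. For small $\varepsilon>0$ this is a valid distribution that satisfies OM and has the same law of $(Y,Z)$. But $\mathbb P(Y=y\mid R=r)$ increases by $\varepsilon\,\mathbb E[\delta(r,Z)\mid R=r]>0$. ∎

### A.3 Proof of Proposition 3.2

Let $\mathcal H$ consist of all subsets of $[m]\setminus\{1\}$, and let $\mathcal C=\mathcal P$. Then NS holds and $n_0=K+m-1$. With $n=K+m-2$ levels per proxy,

$$\dim\mathcal M=n^m-(n-1)^m+(K-1)n^{m-1}.$$

The hypothesis on $K$ gives $\binom m2\le n$, strictly if $m\le2$. Taylor's theorem gives $(1-1/n)^m\le1-m/n+\binom m2/n^2$, strictly if $m\ge3$. Together,

$$(n-1)^m<n^{m-1}(n-m+1)=(K-1)n^{m-1}.$$

So $\dim\mathcal M>n^m=|\mathcal Z|$, and $T_p$ has a nonzero kernel. Perturbing along it as in Section A.2 changes $\mathbb P(Y\mid R,Z)$ without changing the observed law. ∎

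### A.4 Proof of Theorem 3.3

We deduce global uniqueness from local uniqueness on every subgrid. An analogous principle holds in graph rigidity (Tanigawa, 2015).

For $\zeta=(\alpha,\nu)$, define the analytic map

$$\Psi(\zeta)=\Big(\alpha,\ \Big(\sum_rp_r(z)L(\nu(r,z))\Big)_{z\in\mathcal Z}\Big).$$

Call $\zeta'\ne\zeta$ a *partner* of $\zeta$ if $\Psi(\zeta')=\Psi(\zeta)$. Write $J_L$ for the Jacobian of $L$. Call $\zeta$ *regular* if, for each subgrid $B$ and each $\delta\in\mathcal M^q$,

$$\sum_rp_r(z)J_L(\nu(r,z))\,\delta(r,z)=0\ \text{ on }B\quad\Longrightarrow\quad\delta=0\ \text{ on }B. \tag{5}$$

The set $\mathcal N$ of nonregular points is the zero set of an analytic function, a product of Gram determinants. By Section A.2, $(\alpha,0)$ is regular for almost every $\alpha$. So $\mathcal N$ is closed and null. At regular points, $\Psi$ is an immersion.

*Step 1: an analytic family of partners.* Each regular point has a neighborhood $O'$ of regular points, and a linear map $\lambda$, such that $\lambda\circ\Psi$ is an analytic diffeomorphism from $O'$ onto an open set $W$. On the open set $(\lambda\circ\Psi)^{-1}(W)$, define

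$$\Lambda=(\lambda\circ\Psi|_{O'})^{-1}\circ\lambda\circ\Psi.$$

If $\zeta$ has a partner in $O'$, that partner is $\Lambda(\zeta)$. In particular, the points of $O'$ with a nonregular partner lie in the image of $\mathcal N$ under $\Lambda$. This image is null, because $\Lambda$ is a smooth map between spaces of equal dimension. Countably many sets $O'$ cover the regular points.

Suppose the theorem is false. Then, for one of these maps $\Lambda$ and some open ball $O$ in its domain, a subset of $O$ of positive measure satisfies $\Psi(\Lambda(\zeta))=\Psi(\zeta)$ and $\Lambda(\zeta)\ne\zeta$. By analyticity, $\Psi\circ\Lambda=\Psi$ throughout $O$. Thus $\Lambda(\alpha,\nu)=(\alpha,\nu')$, where $\nu'$ is analytic in $(\alpha,\nu)$, the point $(\alpha,\nu')$ is regular, and

$$\sum_rp_r(z)\big\{L(\nu'(r,z))-L(\nu(r,z))\big\}=0\qquad\text{for all }z. \tag{6}$$

We reach a contradiction by showing that $\nu'=\nu$ on $O$. Fix $\nu$, and let $\alpha$ range over the corresponding slice of $O$, which is an open ball.

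*Step 2: $\nu'(\cdot,z)$ depends on $\alpha$ only through $\alpha(z)$.* Let a direction $\beta\in\mathcal V(\mathcal A)^{K-1}$ vanish on a subgrid $B$. Moving $\alpha$ along $\beta$ leaves $p$ unchanged on $B$. Differentiating (6), and applying (5) at $(\alpha,\nu')$, gives $\partial_\beta\nu'=0$ on $B$.

Fix $z$. Because $\mathcal A$ is hierarchical, the elements of $\mathcal V(\mathcal A)$ that vanish at $z$ are spanned by the functions

$$z'\mapsto\prod_{j\in A}\mathbf 1\{z'_j=l_j\},\qquad\emptyset\ne A\in\mathcal A,\quad l_j\ne z_j.$$

Each of these vanishes on some subgrid containing $z$, since with at least $n_0+1$ levels we can omit a level $l_j$. Hence $\partial_\beta\nu'(\cdot,z)=0$ whenever $\beta(z)=0$. The slice is convex, so

$$\nu'(\cdot,z)=\Phi_z(\alpha(z))$$

for an analytic function $\Phi_z$ on an open convex subset of $\mathbb R^{K-1}$.

*Step 3: $\Phi_z$ is a polynomial.* Choose $z^*$ that differs from $z$ in every coordinate. For $I\subseteq[m]$, let $z^I$ agree with $z^*$ on $I$ and with $z$ elsewhere. Each coordinate of $\nu'(r,\cdot)$ lies in $\mathcal V(\mathcal P)$, so

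$$\sum_{I\subseteq[m]}(-1)^{|I|}\,\Phi_{z^I}(\alpha(z^I))=0.$$

Take any $x_1,\dots,x_m\in\mathbb R^{K-1}$, and differentiate successively in the directions $\beta_j(z')=x_j\mathbf 1\{z'_j=z_j\}$. If $j\in I$, then $\beta_j(z^I)=0$, so only the summand $I=\emptyset$ survives. All derivatives of $\Phi_z$ of order $m$ therefore vanish, and $\Phi_z$ is a polynomial. Extend it to $\mathbb R^{K-1}$.

*Step 4: the polynomial is constant.* For $x\in\mathbb R^{K-1}$, set $x^{(0)}=0$ and $\sigma_r(x)=e^{x^{(r)}}/\sum_{r'}e^{x^{(r')}}$. Equation (6) says that

$$\sum_r\sigma_r(x)\big\{L(\Phi_{z,r}(x))-L(\nu(r,z))\big\}=0$$

on an open set. By analyticity it holds for all $x$.

Take $x$ in the nonempty open cone where $x^{(r)}>x^{(r')}$ for all $r'\ne r$. As $\tau\to\infty$, $\sigma_r(\tau x)\to1$. Since $L$ is bounded, $L(\Phi_{z,r}(\tau x))\to L(\nu(r,z))$. An admissible link is a homeomorphism onto its image, so $\Phi_{z,r}(\tau x)\to\nu(r,z)$.

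A polynomial in $\tau$ with a finite limit is constant. Thus $\Phi_{z,r}=\nu(r,z)$ on the cone, and hence everywhere. As $r$, $z$ and the slice were arbitrary, $\nu'=\nu$ on $O$. ∎

### A.5 Proof of Theorem 3.4

Write $a_s$ and $b_g$ for the rows of the two tables. Given $\delta(r,s,g)=\theta_{rg}+\eta_s$, let $\mathbf U$ have entries $b_{gr}\theta_{rg}$ and rows $u_g$. Then $T_p\delta=0$ is equivalent to

$$\mathbf A\mathbf U^\top+\operatorname{diag}(\eta)\,\mathbf A\mathbf B^\top=0. \tag{7}$$

(a) Suppose (7) holds. Since $\mathbf B^\top$ has a right inverse, $\operatorname{diag}(\eta)\mathbf A=\mathbf A\mathbf C$ for some $K\times K$ matrix $\mathbf C$. So $a_s$ is a left eigenvector of $\mathbf C$ with eigenvalue $\eta_s$. Distinct eigenspaces are independent, so $\eta$ equals a constant $\eta_0$ if $\mathbf A$ is connected. Then (7) and the rank of $\mathbf A$ give $\mathbf U=-\eta_0\mathbf B$, whence $\delta=0$.

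Conversely, suppose the rows split into sets $\mathcal S_1$ and $\mathcal S_2$ whose spans meet only at zero. Let $\mathbf C$ act on rows as the projection onto the first span along the second. Take $\eta=\mathbf 1_{\mathcal S_1}$ and $\mathbf U^\top=-\mathbf C\mathbf B^\top$, which defines $\theta$ because $\mathbf B$ is positive. Then (7) holds, and $\delta\ne0$ because $\eta$ is not constant.

(b) Suppose $\mathbf B$ has rank at least two and (7) holds. Given $g$, choose $g'$ with $b_{g'}$ not proportional to $b_g$. Eliminating $\eta_s$ from (7) shows that the quadratic form

$$(x\cdot u_g)(x\cdot b_{g'})-(x\cdot u_{g'})(x\cdot b_g)$$

vanishes at every $x=a_s$. By hypothesis it is then identically zero. The linear form $x\cdot b_g$ does not divide $x\cdot b_{g'}$, so it divides $x\cdot u_g$. Hence $\theta_{rg}$ does not depend on $r$, and $\delta(r,\cdot)=T_p\delta=0$.

If $\mathbf B$ has rank one, $p$ depends only on $s$. Then $\mathbf 1\{r=0\}-p_0(s)$ is a nonzero element of the kernel. ∎

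### A.6 Proof of Proposition 3.5

Let $w=\bar\phi_r^\top\Sigma^{-1}\psi(Z)$ and $\rho=\mathbb P(R=r)$. Then $\mathbb E[w^2]=V_r$, which gives the variance bound.

Since $\mathbb E[\phi(R,Z)\mid Z]=\psi(Z)$, we have $\mathbb E[w\,\phi(R,Z)]=\bar\phi_r$. So $e=w-\mathbf 1\{R=r\}/\rho$ is orthogonal to $\mathcal M$. As $\mathbf 1\{R=r\}\in\mathcal M$, Pythagoras' theorem gives $\mathbb E[e^2]=V_r-1/\rho$.

The bias equals $\mathbb E[e\,\mu_y(R,Z)]$. Subtracting from $\mu_y$ its projection on $\mathcal M$ leaves this unchanged, and Cauchy–Schwarz completes the proof. ∎
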